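# Supervised Summarization over Finite Vocabularies: A Convex Learner and a Conditionally Sharp Resilience Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

We study whether a facility location summarizer can be learned efficiently from one ground-truth summary per dataset, when the dissimilarity and the assignments of points to representatives are both hidden. Datasets are multisets over a vocabulary of $n$ items. We give a convex loss that involves no assignments, and prove that it can be driven to zero in two cases: when the summaries satisfy the recovery conditions of Xu and Elhamifar, and when they are optimal for $\alpha$-perturbation-resilient metric instances with $\alpha>2$. In both cases, for fixed $\alpha$, we obtain a polynomial-time learner that predicts the exact summary on all but polynomially many datasets of any sequence. Assuming local pseudorandom generators, no polynomial-time learner exists at $\alpha=2$, even for tree metrics. The exponent of our algorithm grows as $\log\frac1{\alpha-2}$, and this order is optimal under a quantitative form of the assumption. For continuous features and bounded linear or kernel embeddings, the method runs in dimension-free polynomial time when the recovery conditions hold with a fixed margin.

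## 1 Introduction

Subset selection replaces a large dataset by a few representative points. Facility location is one of its standard criteria: it pays for each representative and for the dissimilarity of each point to its nearest representative. When the dissimilarity is given, much is known about this problem and about the exactness of its convex relaxation [2, 3, 4, 5]. In applications, however, the dissimilarity that a human annotator has in mind is unknown, and the available evidence is a collection of summaries.

**Supervised Subset Selection.** Learning from optimal solutions is well understood when the objective is linear in known features of the observed solution. This covers mixtures of fixed submodular functions [6], metric learning from complete partitions [8] and linear inverse optimization [9, 10]. The facility location cost of a summary is not linear in the dissimilarity, because it depends on assignments that nobody observes. The method of [7] assumes that the clusters are given.

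Xu and Elhamifar [1] addressed the setting with summaries alone. They gave three conditions under which the relaxation recovers a summary, and trained an embedding to satisfy them by alternating between assignments and parameters, as is customary with latent variables [11]. Their theorem describes what happens if training succeeds. It leaves open whether an efficient procedure can be guaranteed to succeed, and whether the result summarizes new datasets correctly.

**Learning without Assignments.** We answer these questions for datasets of at most $N$ points over a vocabulary of $n$ items, such as products, sites or quantized video segments. No parametric form is assumed for the dissimilarity, so it may come from a network of any size.

- If the summaries satisfy the conditions of [1], a convex method learns them in polynomial time, with $\mathrm{poly}(n)\log N$ mistakes on any sequence of datasets (Theorems 1 and 2).
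- The same holds for $\alpha$-perturbation-resilient metric instances, for every fixed $\alpha>2$. As $\alpha\downarrow2$, the exponent of $n$ is $O(\log\frac1{\alpha-2})$.
- Assuming local pseudorandom generators, polynomial-time learning is impossible for $\alpha\le2$. If their locality can be linear in the stretch exponent, the order $\log\frac1{\alpha-2}$ is also necessary (Theorem 4).
- Fitting an embedding to the training summaries is NP-hard, even when one satisfying the conditions of [1] exists (Proposition 1). Our learner therefore outputs a different kind of summarizer.

We also remove the vocabulary when the embedding is a bounded linear map of known features and the conditions of [1] hold with a fixed margin (Theorem 3).

The summarizer decides whether to select a point by solving a zero-sum game between a proponent and an opponent of that point. The payoffs are learned. We show that they can be chosen so that *the ground-truth summary itself is a winning strategy* for the side that is right. The winning strategy is then observed, and training becomes convex.

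**Remark 1** *Perturbation resilience [12] has been studied for a known metric. For center-based clustering, the resilience sufficient for polynomial time was lowered from $3$ [13] to $1+\sqrt2$ [14] and then to $2$ [15]; a version for facility location appears in [16]. Our threshold concerns an unknown metric and has a different cause. The hard instances are trees, on which optimization is easy and the relaxation has an integral optimum [23]. We know of no earlier distribution-free polynomial-time guarantee for learning facility location from summaries of unbounded size without assignments.*

**Remark 2** *We borrow sum-of-squares relaxations [17], training with relaxed inference [18], the ellipsoid method as an online learner [19], the power-series kernel of [20], and the reduction from pseudorandom generators to DNF formulas [21]. We also use the folklore encoding of priorities by geometric weights, and our two-player verification is in the spirit of refereed games [25].*

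**Paper Organization.** Section 2 recalls facility location and the two classes of instances. Section 3 presents the learner and its guarantees. Section 4 gives the lower bounds, and Section 5 concludes. Proofs are in the supplementary materials.

## 2 Background on Subset Selection

**Facility Location.** Let $V$ be a vocabulary of $n\ge2$ items. A dissimilarity $d$ is symmetric, with $d_{jj}=0$ and $d_{ij}>0$ for $i\ne j$. A dataset is a nonzero vector $m\in\mathbb Z_{\ge0}^V$ of multiplicities with $\sum_jm_j\le N$, where $N\ge2$. We write $Y$ for its support and $m(G)=\sum_{j\in G}m_j$. For an opening cost $\lambda>0$, facility location solves

$$\min_{\emptyset\ne S\subseteq Y}\ \lambda|S|+\sum_{j\in Y}m_j\min_{i\in S}d_{ij}.\tag{1}$$

A *solution* consists of a set of open items and an assignment of $Y$ to them. It induces a partition of $Y$.

The *medoid* of $G\subseteq Y$ minimizes $\sum_{j\in G}m_jd_{ij}$ over $i\in G$. Ties are broken by a fixed order $\prec$ on $V$. The *summary* of a partition is the set $R$ of its medoids. We write $G_i$ for the cluster of $i\in R$, and $r(j)$ for the medoid of the cluster containing $j$.

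**Recovery Conditions.** We call $(m,R)$ *certified* if $R$ is the summary of a partition such that, for all $i\in R$ and $j\in G_i$,

$$d_{cj}>d_{ij}+\frac{\lambda}{m(G_i)}\quad(c\in Y\setminus G_i),\qquad d_{cj}\le d_{ij}+\frac{\lambda}{m(G_i)}\quad(c\in G_i).\tag{2}$$

These are the medoid, inter-cluster and intra-cluster conditions of [1], written with multiplicities. They do not require the triangle inequality.

**Perturbation Resilience.** Let $d$ be a metric and $\alpha\ge1$. A perturbation consists of a symmetric $d'$ with $d/\alpha\le d'\le d$, not necessarily a metric, and individual opening costs $\lambda_i\in[\lambda/\alpha,\lambda]$. We call $(m,R)$ *$\alpha$-resilient* if all optimal solutions of all perturbations induce the same partition, and $R$ is its summary under $d$. As in [13], the centers may move under perturbation. In particular, the choice of a medoid may be decided by an arbitrarily small difference in cost.

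## 3 Supervised Facility Location without Assignments

In this section we define the summarizer and its loss, state that the loss can be made zero, and derive the learning algorithm.

### 3.1 Problem Setting

The triple $(d,\lambda,\prec)$ is fixed and unknown. In each round the learner receives a dataset $m$, predicts a subset of $Y$, and then sees the summary $R$. Any prediction other than $R$ is a *mistake*. The learner never sees a distance, a cost or an assignment.

We consider two promises, each with an integer parameter $L$.

- **Certified case.** Every pair $(m,R)$ is certified. We set $L=0$.
- **Resilient case.** Every pair is $\alpha$-resilient, for a given $\alpha>2$. We let $L=L(\alpha)$ be the least nonnegative integer with
$$\alpha^{L+1}(\alpha-2)\ge1.\tag{3}$$

Thus $L(\alpha)=0$ for $\alpha\ge1+\sqrt2$, and $L(\alpha)\sim\log_2\frac1{\alpha-2}$ as $\alpha\downarrow2$. The learner knows $n$, $N$ and $L$. The number of representatives is unrestricted and is not given in advance.

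### 3.2 Proposed Learning Framework

**Strategies.** Let $D=2L+3$. Consider polynomials in variables $(x_b)_{b\in Y}$, reduced using $x_b^2=x_b$. Variables of items outside $Y$ are set to zero. A *pseudo-expectation* is a linear functional $\tilde{\mathbb E}$ on polynomials of degree at most $2D$ such that $\tilde{\mathbb E}1=1$ and $\tilde{\mathbb E}q^2\ge0$ whenever $\deg q\le D$.

Let $\mathcal K_Y$ be the set of pseudo-expectations. It is compact and convex, and is described by one semidefinite constraint of size $n^{O(D)}$. Evaluation at the indicator vector $1_R$ belongs to $\mathcal K_Y$, and we denote it by $1_R$ as well.

**Summarizer.** A hypothesis $Q$ consists of a polynomial $Q_a(m,x,y)$ for each $a\in V$. It has degree at most $4$ in $m$, and is multilinear of degree at most $D$ in each of $x$ and $y$. For $z,z'\in\mathcal K_Y$, let $Q_a(m,z,z')$ be the result of applying $z$ to the $x$-variables and $z'$ to the $y$-variables. This number is linear in each of $Q$, $z$ and $z'$. The hypothesis selects the points $a\in Y$ for which

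$$v_a=\max_{z\in\mathcal K_Y}\ \min_{z'\in\mathcal K_Y}Q_a(m,z,z')\tag{4}$$

is positive.

**Loss.** We ask that $1_R$ win for the proponent when $a\in R$, and for the opponent otherwise:

$$\mathcal L(Q;m,R)=\sum_{a\in R}\Big(1-\min_{z\in\mathcal K_Y}Q_a(m,1_R,z)\Big)_++\sum_{a\in Y\setminus R}\Big(1+\max_{z\in\mathcal K_Y}Q_a(m,z,1_R)\Big)_+.\tag{5}$$

This loss is convex in $Q$ and uses only observed quantities. It bounds the number of wrongly labeled points, because

$$\min_zQ_a(m,1_R,z)\le v_a\le\max_zQ_a(m,z,1_R).\tag{6}$$

Our main structural result is that one hypothesis has zero loss on all admissible datasets at once.

**Theorem 1** *Fix $(d,\lambda,\prec)$ on $n$ items and one of the two promises of Section 3.1. There is a hypothesis $Q^\star$ with $\mathcal L(Q^\star;m,R)=0$ for every pair $(m,R)$ that satisfies the promise. Its coefficients have absolute value at most $\exp\big(O((L+1)n^5\log(nN))\big)$.*

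To see the idea, suppose the proponent defends $a$ and the opponent proposes another point of the same cluster. The dispute is settled by a sum over that cluster, so each player describes the cluster by a polynomial in its own strategy. A player who leaves a point out must name another representative that takes it, and a test linear in $m$ exposes false witnesses.

The truthful description is a ball, minus the points inside it that belong to other clusters. For $\alpha>2$, the distances from these points to their own representatives lie in only $L$ geometric scales. At the appropriate scale there is exactly one representative nearby. A product of $L$ squared linear forms therefore removes all such points.

---

**Algorithm 1: Learning Summaries without Assignments**

**Input:** $n$, $N$, $L$ and a sequence of datasets.

1. Initialize an ellipsoid containing all hypotheses that obey the coefficient bound of Theorem 1.
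2. Given a dataset, let $Q$ be the center of the ellipsoid. Estimate each $v_a$ within $1/4$, and select the points with positive estimates.
3. If the prediction differs from $R$, choose a wrongly labeled point $a$.
   - If $a\in R$, find $z$ with $Q_a(m,1_R,z)\le1/2$, and keep the half-ellipsoid on which this linear function is at least its value at $Q$.
   - If $a\notin R$, find $z$ with $Q_a(m,z,1_R)\ge-1/2$, and keep the half on which this function is at most its value at $Q$.
4. After a mistake, replace the ellipsoid by the standard ellipsoid enclosing the retained half. Return to step 2.

---

**Theorem 2** *Under either promise of Section 3.1, Algorithm 1 makes at most $n^{O(L+1)}\log N$ mistakes on any sequence of datasets. Each round takes time $n^{O(L+1)}(\log N)^{O(1)}$.*

**Corollary 1** *Let the pairs be drawn independently from any distribution that satisfies one of the promises. From $n^{O(L+1)}\varepsilon^{-1}\log N\log(N/\delta)$ pairs, one can compute a summarizer that, with probability at least $1-\delta$, returns exactly $R$ on all but an $\varepsilon$ fraction of the distribution. For fixed $L$, training and prediction take polynomial time.*

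**Continuous Features.** Now let datasets be sets of at most $N$ points from an arbitrary domain. Let $\psi$ be the feature map of a known kernel, with $\|\psi\|\le1$, and suppose that

$$d_{ij}=\|W\psi(i)-W\psi(j)\|,\qquad\|W^\top W\|_F\le1,\tag{7}$$

for an unknown linear map $W$. After normalization, this includes the linear model of [1].

We say that a certified pair has *margin* $\gamma\in(0,1]$ if two conditions hold for every $i\in R$. First, all inequalities (2) with $c\ne i$ have slack at least $\gamma$. Second, $\sum_{j\in G_i}(d_{cj}-d_{ij})\ge\gamma|G_i|$ for all $c\in G_i\setminus\{i\}$.

**Theorem 3** *Suppose that $d$ has the form (7) and that every pair is certified with margin $\gamma$. A kernel perceptron using the summarizer (4) makes at most $(N/\gamma)^{O(1/\gamma^6)}$ mistakes. The same bound holds for the number of arithmetic operations and kernel evaluations per round. It does not depend on the dimension of the features or of the embedding.*

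## 4 Limits of Efficient Learning

We first explain why the learner does not return an embedding.

**Proposition 1** *Given a list of datasets and summaries, it is NP-hard to distinguish between the following cases:*

1. *some embedding of $V$ in the real line makes every pair certified with $\lambda=1$;*
2. *no metric and no $\lambda>0$ make all the summaries optimal for (1).*

Lower bounds against arbitrary summarizers use the following assumption from [21].

**Assumption 1 (local pseudorandom generators)** *For every $e>1$ there are $k$ and $P:\{0,1\}^k\to\{0,1\}$ with the following property. Draw $w\in\{0,1\}^q$ uniformly, and draw $q^e$ independent uniform $k$-tuples $\xi$ of distinct indices in $[q]$. As $q\to\infty$, no probabilistic polynomial-time algorithm that sees the tuples distinguishes the labels $P(w_{\xi_1},\dots,w_{\xi_k})$ from independent uniform labels with advantage above $1/3$.*

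The *linear-locality* version also requires $k=O(e)$. It follows from the conjectured security of the XOR-MAJ predicates of Applebaum and Lovett [22].

In the next theorem, a *learner* must reach error at most $1/10$, with probability at least $9/10$, on every distribution of $\alpha$-resilient pairs. Its hypothesis may have any form, and its running time includes the time to evaluate that hypothesis.

**Theorem 4** *The following statements hold even when $d$ is a tree metric.*

1. *Under Assumption 1, for $1\le\alpha\le2$ there is no learner running in time polynomial in $n$ and $N$.*
2. *Under the linear-locality version, there is $c_0>0$ such that, for each $\alpha>2$ sufficiently close to $2$ and some constant $N=N(\alpha)$, every learner running in time polynomial in $n$ needs at least $n^{c_0L(\alpha)}$ training pairs for infinitely many $n$.*

Under Assumption 1, Corollary 1 and Theorem 4 show that $\alpha$-resilient summaries over a finite vocabulary are learnable in polynomial time **if and only if $\alpha>2$**.

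**Remark 3** *The obstacle is computational. All summaries are determined by $\prec$ and by the signs of the linear forms in $(d,\lambda)$ with integer coefficients in $[-N,N]$. There are $N^{O(n^4)}$ possibilities, so $O(n^4\log N)$ pairs suffice for every $\alpha$ when time is unlimited. Moreover, the facility location linear program has an integral optimum on every tree metric [23]. Hence, under Assumption 1, exactness of the relaxation does not by itself make learning tractable.*

## 5 Conclusions

Over a finite vocabulary, facility location summaries can be learned by a convex method without recovering assignments, either under the conditions of [1] or under any fixed resilience above two. Assuming local pseudorandom generators, the value two is exact. The method extends to bounded linear and kernel embeddings of continuous features when the conditions of [1] hold with a fixed margin. Our polynomials have large exponents, and we make no claim of practical speed. Reducing these exponents and allowing noisy summaries remain open.

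---

# Supplementary Materials

## A Proof of Theoretical Results

### A.1 Geometry of the clusters

For $b,c\in V$, define the local gain of $b$ over $c$ by

$$g(b|c)=\sum_{j:\ d_{bj}<d_{bc}}m_j\,(d_{cj}-d_{bj})_+.$$

This is a linear function of $m$.

**Lemma 1** *Under either promise, every $i\in R$ satisfies:*

- *(a) $d_{ij}<d_{cj}$ for $j\in G_i$ and $c\in Y\setminus G_i$;*
- *(b) $g(b|i)\le\lambda$ for $b\in G_i$;*
- *(c) $g(i|c)>\lambda$ for $c\in Y\setminus G_i$.*

*Proof.* Once (a) is known, applying it to a point $b\in G_i$ shows that every $j\in Y$ with $d_{bj}<d_{bi}$ lies in $G_i$. Thus (b) will follow from

$$\sum_{j\in G_i}m_j(d_{ij}-d_{bj})_+\le\lambda.\tag{8}$$

*Certified case.* Part (a) is immediate from (2). For $b,j\in G_i$, the number $\lambda/m(G_i)+d_{ij}-d_{bj}$ is nonnegative by (2), so it is at least $(d_{ij}-d_{bj})_+$. Summing with weights $m_j$ and using that $i$ is a medoid gives (8).

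Taking $j=i$ in (2) shows that $G_i$ consists exactly of the points of $Y$ within $\lambda/m(G_i)$ of $i$. For $c\in Y\setminus G_i$, the sum defining $g(i|c)$ therefore includes all of $G_i$. The first inequality in (2) now gives (c).

*Resilient case.* In an optimal solution every open item serves itself, so each center lies in its own cluster. Hence $R$, with its partition, is optimal for (1).

Divide all distances between different clusters by $\alpha$. The optimal partition and the costs within its clusters are unchanged, so the same solution remains optimal. Reassigning a point to another representative changes the partition and must strictly increase the cost. This gives the center proximity property of [13]:

$$d_{bj}>\alpha\,d_{r(j)j}\qquad(j\in Y,\ b\in R\setminus\{r(j)\}).\tag{9}$$

For (a), let $b=r(c)$. By (9) and the triangle inequality, $\alpha d_{ij}<d_{cj}+d_{bc}$ and $\alpha d_{bc}<d_{cj}+d_{ij}$. Thus $d_{cj}>(\alpha-1)\max(d_{ij},d_{bc})\ge d_{ij}$. Inequality (8) holds because opening $b$ cannot improve an optimal solution.

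For (c), start from the original instance and divide by $\alpha$ only the opening cost of $c$ and the distances between $c$ and $G_i$. In an optimal solution of this perturbation, the cluster $G_i$ costs $\lambda+\sum_{j\in G_i}m_jd_{ij}$. Close its center, open $c$ if necessary, and assign $G_i\cup\{c\}$ to $c$. The partition changes, so the cost strictly increases. Therefore

$$\sum_{j\in G_i}m_j(d_{cj}-\alpha d_{ij})>(\alpha-1)\lambda\ge\lambda.$$

A positive term has $\alpha d_{ij}<d_{cj}\le d_{ic}+d_{ij}$, and hence $d_{ij}<d_{ic}$. Each positive term is thus bounded by the corresponding term of $g(i|c)$. ∎

We next use the summary to find a ball around each cluster. For $c\in V$, define a list $U_c$ of *frames*. Each frame $u$ has a *trigger* $h_u(m,x)$ and a radius $\rho_u$.

- In the certified case, there is a frame for every $(j,b)\in V^2$ with $d_{bj}<d_{cj}$. Its trigger is $m_jx_b$ and its radius is $d_{cj}$.
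- In the resilient case, there is a frame for every $b\ne c$. Its trigger is $x_b$ and its radius is $d_{cb}/(\alpha-1)$.
- In both cases, there is also a default frame with trigger $1$ and radius $\infty$.

The list does not depend on the dataset. For a pair $(m,R)$, the *leading radius* of $c$ is the least $\rho_u$ among frames with $h_u(m,1_R)>0$.

**Lemma 2** *Let $c\in R$ have leading radius $\rho$. Then $d_{cj}<\rho$ for all $j\in G_c$. If $j\in Y\setminus G_c$ and $d_{cj}<\rho$, there is $s\in\{1,\dots,L\}$ such that $r(j)$ is the one and only member of $R$ within distance $\rho\alpha^{-s}$ of $j$. In particular, no such $j$ exists when $L=0$.*

*Proof.* If $R=\{c\}$, then $\rho=\infty$ and $G_c=Y$. Assume that $|R|\ge2$.

In the certified case, Lemma 1(a) shows that $j$ occurs in a triggered frame $(j,b)$ exactly when $j\in Y\setminus G_c$. So $\rho$ is the distance from $c$ to $Y\setminus G_c$. It exceeds $\lambda/m(G_c)$, and both claims follow.

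In the resilient case, let $\beta=\min_{b\in R\setminus\{c\}}d_{cb}$, so that $\beta=(\alpha-1)\rho$. For $j\in G_c$, inequality (9) gives $\alpha d_{cj}<\beta+d_{cj}$, that is, $d_{cj}<\rho$.

Now let $j\in Y\setminus G_c$ satisfy $d_{cj}<\rho$, and put $\delta=d_{r(j)j}$. By (3), the triangle inequality and (9),

$$\rho\alpha^{-L-1}\le(\alpha-2)\rho=\beta-\rho<\delta<\rho/\alpha.$$

Choose $s\in\{1,\dots,L\}$ with $\rho\alpha^{-s-1}<\delta\le\rho\alpha^{-s}$. By (9), every other representative is at distance more than $\alpha\delta>\rho\alpha^{-s}$ from $j$. ∎

### A.2 Proof of Theorem 1

**Preliminaries.** For a polynomial $F(m,x,y)$, replace all coefficients by their absolute values, evaluate at $(m,1_Y,1_Y)$, and let $\|F\|$ be the maximum over datasets. This quantity is subadditive and submultiplicative.

We use two facts about pseudo-expectations. If $\pi$ is a monomial and $\deg\pi+\deg q\le D$, then

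$$\tilde{\mathbb E}[\pi q^2]=\tilde{\mathbb E}[(\pi q)^2]\ge0.\tag{10}$$

If $\pi$ divides a monomial $\pi'$ of degree at most $D$, then $\pi'$, $\pi-\pi'$ and $1-\pi$ equal their own squares. Hence

$$0\le\tilde{\mathbb E}\pi'\le\tilde{\mathbb E}\pi\le1.\tag{11}$$

In particular, for a monomial $\pi$ in $y$ with $\deg\pi+\deg_yF\le D$,

$$\big|\tilde{\mathbb E}[\pi F(m,1_R,y)]\big|\le\|F\|\,\tilde{\mathbb E}\pi.\tag{12}$$

**Linear tests.** The construction needs affine functions $T_{b|c}$ and $\Delta^{c,c'}$ of $m$, of norm at most some $B\ge1$, with the following properties on pairs that satisfy the promise.

- (T) $T_{b|c}(m)\ge1$ if $g(b|c)>\lambda$, and $T_{b|c}(m)\le-1$ otherwise.
- (M) $\Delta^{c,c'}=-\Delta^{c',c}$. If $c\in R$ and $c'\in G_c\setminus\{c\}$, then $\Delta^{c,c'}(m|_{G_c})\ge1$, where $m|_G$ is $m$ with its entries outside $G$ set to zero.

Such functions exist with $B=(nN)^{O(n)}$. Indeed, let $f$ be affine, and consider the finitely many $m\in\mathbb Z_{\ge0}^V$ with $\sum_jm_j\le N$. Require an unknown affine $f'$ to satisfy $f'(m)\ge1$ where $f(m)>0$, and $f'(m)\le-1$ elsewhere. This linear system is solved by $Cf-1$ for large $C$. It has full column rank, so its feasible region has a vertex, whose coordinates are at most $(nN)^{O(n)}$ in absolute value by Cramer's rule.

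For (T), apply this to $g(b|c)-\lambda$. For (M), apply it to $\sum_jm_j(d_{c'j}-d_{cj})$ when $c'\prec c$, and define the remaining functions by antisymmetry.

We also fix two strictly decreasing maps into $\{1,\dots,J\}$, one on the possible frame radii and one on the positive values of $d$. We denote both by $\operatorname{rk}$. The choice $J=n^2$ suffices.

**Step 1: comparing two candidates.** Fix distinct $c,c'\in V$ and radii $\rho,\rho'$. Write $\Delta^{c,c'}(m)=\Delta_0+\sum_j\Delta_jm_j$. For $j\in V$, define

$$\begin{aligned}
\mathcal W_j&=\{b\in V:\ d_{bj}<\min(d_{cj},d_{c'j})\},\\
p_j(x)&=\mathbf 1[d_{cj}<\rho]\prod_{s=1}^L\Big(1-\sum_{b\in\mathcal W_j:\ d_{bj}\le\rho\alpha^{-s}}x_b\Big)^2,\\
Z_j(x)&=\sum_{b\in\mathcal W_j}x_b\,T_{b|c'}(m)-\mathbf 1[d_{cj}\ge\rho].
\end{aligned}$$

The product is $1$ when $L=0$. The polynomial $p_j$ claims that $j$ belongs to the cluster, and $Z_j$ scores the witnesses offered for leaving $j$ out. Define $p_j'(y)$ and $Z_j'(y)$ by exchanging $(c,\rho,x)$ with $(c',\rho',y)$. With $M=B(N+1)^{2L}$, set

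$$\Gamma^{c,\rho;c',\rho'}(m,x,y)=\Delta_0+\sum_jm_j\Big[\Delta_j\,p_j(x)p_j'(y)+M\,p_j'(y)Z_j(x)-M\,p_j(x)Z_j'(y)\Big].\tag{13}$$

Exchanging the two players negates $\Gamma$. Since $\|p_j\|\le(N+1)^{2L}$ and $\|Z_j\|\le NB+1$, we have

$$\|\Gamma\|\le C_0:=3B^2(N+1)^{4L+2}.$$

**Lemma 3** *Let $c\in R$ have leading radius $\rho$, let $c'\in G_c\setminus\{c\}$, and let $\rho'$ be arbitrary. For every pseudo-expectation in $y$ and every monomial $\pi$ of degree at most $2$,*

$$\tilde{\mathbb E}\big[\pi\,\Gamma^{c,\rho;c',\rho'}(m,1_R,y)\big]\ge\tilde{\mathbb E}\pi.$$

*Proof.* We bound the contribution of each $j\in Y$ to (13).

Suppose that $j\notin G_c$. Lemma 1(a) gives $r(j)\in\mathcal W_j$, so $p_j(1_R)=0$ by Lemma 2. Every $b\in R\cap\mathcal W_j$ differs from $c$. Hence $c'\notin G_b$, and $T_{b|c'}(m)\ge1$ by Lemma 1(c). There is at least one such $b$, so $Z_j(1_R)\ge0$. The contribution is $m_jMZ_j(1_R)\,\tilde{\mathbb E}[\pi p_j']$, which is nonnegative by (10).

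Suppose that $j\in G_c$. Lemma 1(a) gives $\mathcal W_j\cap Y\subseteq G_c\setminus\{c\}$, and Lemma 2 gives $d_{cj}<\rho$. Thus $p_j(1_R)=1$ and $Z_j(1_R)=0$. By Lemma 1(b), $T_{b|c}(m)\le-1$ for all $b\in\mathcal W_j\cap Y$. Therefore

$$-\tilde{\mathbb E}[\pi Z_j']\ \ge\ e_j:=\mathbf 1[d_{c'j}\ge\rho']\,\tilde{\mathbb E}\pi+\sum_{b\in\mathcal W_j\cap Y}\tilde{\mathbb E}[\pi y_b].$$

We claim that $|\tilde{\mathbb E}[\pi(p_j'-1)]|\le(N+1)^{2L}e_j$. If $d_{c'j}\ge\rho'$, this holds because $p_j'=0$. Otherwise, $p_j'-1$ is a combination of nonconstant monomials in $(y_b)_{b\in\mathcal W_j\cap Y}$, with total absolute coefficient at most $(N+1)^{2L}$. By (11), each such monomial $\pi'$ has $0\le\tilde{\mathbb E}[\pi\pi']\le e_j$. This proves the claim.

Since $|\Delta_j|\le B$, the contribution of $j$ is at least

$$m_j\big(\Delta_j\tilde{\mathbb E}\pi-B(N+1)^{2L}e_j+Me_j\big)=m_j\Delta_j\tilde{\mathbb E}\pi.$$

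Adding all contributions and the constant term gives at least $\Delta^{c,c'}(m|_{G_c})\,\tilde{\mathbb E}\pi$. Property (M) completes the proof. ∎

**Step 2: removing the radii.** Let $\Omega_1=4N^2C_0$ and $w_u=\Omega_1^{\operatorname{rk}(\rho_u)}$. For $a\ne i$, define

$$H_{a,i}(m,x,y)=\sum_{u\in U_a}\sum_{v\in U_i}w_uw_v\,h_u(m,x)\,h_v(m,y)\,\Gamma^{a,\rho_u;i,\rho_v}(m,x,y).$$

We have $\sum_uh_u(m,1_Y)\le2N^2$, so $\|H_{a,i}\|\le C_1:=4N^4\Omega_1^{2J}C_0$. We claim that

$$\tilde{\mathbb E}[\pi H_{a,i}(m,1_R,y)]\ge\tilde{\mathbb E}\pi\qquad\text{for }a\in R,\ i\in G_a\setminus\{a\},\ \pi\in\{1,y_i\}.\tag{14}$$

Fix $v$. Then $\pi h_v$ is a nonnegative multiple of a monomial of degree at most $2$. Let $w^\star\ge2$ be the weight of the leading radius of $a$. Lemma 3 applies to all frames $u$ of that radius, and at least one of them has $h_u(m,1_R)\ge1$. Every other triggered frame has weight at most $w^\star/\Omega_1$, and (12) applies to it. The sum over $u$ is therefore at least

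$$w_v\Big(w^\star-2N^2C_0\frac{w^\star}{\Omega_1}\Big)\tilde{\mathbb E}[\pi h_v]\ \ge\ \tilde{\mathbb E}[\pi h_v]\ \ge\ 0.$$

The default frame $v$ alone contributes at least $\tilde{\mathbb E}\pi$, which proves (14). By antisymmetry, every pseudo-expectation in $x$ satisfies

$$\tilde{\mathbb E}H_{a,i}(m,x,1_R)\le-1\qquad\text{for }i\in R,\ a\in G_i\setminus\{i\}.\tag{15}$$

**Step 3: removing the competing candidate.** Define

$$F_{a,i}=H_{a,i}+C_1\,T_{a|i}(m)\sum_{b:\ d_{bi}<d_{ai}}x_b,$$

so that $\|F_{a,i}\|\le C_2:=C_1(1+BN)$. With $\Omega_2=NC_2+2$, set

$$Q_a^\star=1+\sum_{i\ne a}\Omega_2^{\operatorname{rk}(d_{ai})}\,y_i\,F_{a,i}.\tag{16}$$

This polynomial has degree at most $4$ in $m$, and degree at most $2+\max(2L,1)\le D$ in each of $x$ and $y$.

Let $a\in R$, put $x=1_R$, and apply any pseudo-expectation in $y$.

- If $i\in G_a\setminus\{a\}$, no representative is closer to $i$ than $a$ is. The second part of $F_{a,i}$ vanishes, and $\tilde{\mathbb E}[y_iF_{a,i}]\ge0$ by (14).
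- If $i\in Y\setminus G_a$, the sum over $b$ includes $r(i)$, and $T_{a|i}(m)\ge1$, both by Lemma 1. Hence (12) gives $\tilde{\mathbb E}[y_iF_{a,i}]\ge(-C_1+C_1)\tilde{\mathbb E}y_i=0$.

Thus $\tilde{\mathbb E}Q_a^\star\ge1$.

Now let $a\in Y\setminus R$, put $y=1_R$, and apply any pseudo-expectation in $x$. For $i=r(a)$, Lemma 1(b) gives $T_{a|i}(m)\le-1$, so $\tilde{\mathbb E}F_{a,i}\le-1$ by (15). Let $\omega\ge\Omega_2$ be the weight of this term in (16). All other representatives are strictly farther from $a$, so their weights are at most $\omega/\Omega_2$. Therefore

$$\tilde{\mathbb E}Q_a^\star\le1-\omega+NC_2\frac{\omega}{\Omega_2}=1-\frac{2\omega}{\Omega_2}\le-1.$$

The loss is zero. Finally,

$$\|Q_a^\star\|\le1+N\Omega_2^JC_2\le(BN)^{O((L+1)J^2)}.\tag{17}$$

Monomials involving more than $N$ distinct items vanish on every dataset and can be dropped. Every other coefficient is bounded by $\|Q_a^\star\|$. Substituting $B=(nN)^{O(n)}$ and $J=n^2$ gives the stated bound. ∎

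### A.3 Proof of Theorem 2 and Corollary 1

A hypothesis has $\nu\le(n+1)^{4L+11}$ coefficients. By (11), we can write $Q_a(m,z,z')=\langle Q,\phi\rangle$ for a known vector $\phi$ with $\|\phi\|_2\le\Phi:=N^4\sqrt\nu$.

If the algorithm misses $a\in R$, then $v_a\le1/4$. By (6), minimizing $Q_a(m,1_R,\cdot)$ within $1/4$ yields the point $z$ required in step 3. The case $a\notin R$ is symmetric, with $\phi$ negated. In either case, Theorem 1 shows that the resulting vector satisfies

$$\langle Q,\phi\rangle\le\tfrac12,\qquad\langle Q^\star,\phi\rangle\ge1.\tag{18}$$

The retained halfspace is $\{Q':\langle Q'-Q,\phi\rangle\ge0\}$. It contains the ball of radius $1/(2\Phi)$ about $Q^\star$. Each update reduces the volume by a factor $e^{-\Omega(1/\nu)}$, including in the standard implementation with polynomial precision [24]. If $R_0$ is the initial radius, the number of mistakes is at most

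$$M_0=O\big(\nu^2\log(2\Phi R_0)\big)=n^{O(L+1)}\log N.$$

For the running time we use the following standard result [24]. Suppose a convex body has an efficient separation oracle and known inner and outer balls. Then a Lipschitz concave function that can be evaluated to any precision can be maximized over it within $\epsilon$, in time polynomial in the dimension, the input length and $\log(1/\epsilon)$.

The set $\mathcal K_Y$ meets these requirements in the affine space $\tilde{\mathbb E}1=1$. Its moments are bounded by $1$ in absolute value, and separation is a test of positive semidefiniteness. The uniform distribution on $\{0,1\}^Y$ has identity moment matrix in the Fourier basis, so it is the center of an inner ball of radius $n^{-O(D)}$. Moving slightly toward this center makes an approximately feasible point exactly feasible. Applying the result to the inner and outer problems in (4) proves Theorem 2.

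For the corollary, run the algorithm on fresh pairs until one hypothesis survives $\lceil\varepsilon^{-1}\ln((M_0+1)/\delta)\rceil$ consecutive rounds, and return that hypothesis. At most $M_0+1$ hypotheses are tried. Each one with error above $\varepsilon$ survives with probability at most $\delta/(M_0+1)$. ∎

### A.4 Proof of Theorem 3

We apply the construction of Section A.2 to randomly rounded distances and average the result. The average has smooth coefficients, which lie in a known Hilbert space.

**Rounding.** Let $J_0=\lceil6/\gamma\rceil$. Let $\operatorname{rd}(t)$ be the least element of $\{1/J_0,2/J_0,\dots,2\}$ that is at least $\min(2,\sqrt{t_+})$. Since $d\le2$,

$$|t-d_{ij}^2|\le(\gamma/6)^2\quad\Longrightarrow\quad|\operatorname{rd}(t)-d_{ij}|\le\gamma/3.\tag{19}$$

If all off-diagonal distances change symmetrically by at most $\gamma/3$, a pair with margin $\gamma$ remains certified and its medoids remain unique minimizers.

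For any dissimilarity $\tilde d$ on $Y$ with off-diagonal values in this grid, carry out the construction with $L=0$ and

$$T_{b|c}=2J_0\,\tilde g(b|c)-2\min(\lfloor J_0\lambda\rfloor,2J_0N)-1,\qquad\Delta^{c,c'}(m)=J_0\sum_jm_j(\tilde d_{c'j}-\tilde d_{cj}).$$

Here $\tilde g$ is the gain under $\tilde d$. Since $J_0\tilde g$ is an integer in $[0,2J_0N]$, property (T) holds. Property (M) holds when the medoids are unique minimizers. We can take $B=9J_0N$. For the ranks, use the decreasing enumeration of the whole grid together with $\infty$, so that $J=2J_0+1$. Call the resulting hypothesis $Q^{\tilde d}$.

**Locality.** Expand (16), with $m_j=1$ on $Y$. Each term involves at most nine items: $a$, $i$, two for each of the two frames, the index $j$ in (13), a witness, and the summation index in $T$. Its coefficient depends only on the dissimilarities among these items and on $(\lambda,N,\gamma)$. Grouping terms according to which indices coincide gives

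$$Q_a^{\tilde d}=\sum_{\tau=(l,I,I')}\ \sum_t f_\tau(\tilde d_t)\prod_{s\in I}x_{t_s}\prod_{s\in I'}y_{t_s}.\tag{20}$$

Here $l\le9$, and $I,I'\subseteq[l]$ have size at most $3$. The tuple $t$ ranges over $l$-tuples of distinct points of $Y$ with $t_1=a$, and $\tilde d_t$ lists its at most $36$ pairwise dissimilarities. The functions $f_\tau$ do not depend on $Y$. The estimates leading to (17) bound them, on all grid-valued arguments, by some $F=(N/\gamma)^{O(1/\gamma^2)}$. Consequently every payoff has absolute value at most some $F'=O(N^8F)$.

**Averaging.** Let $\tilde d_{ij}=\operatorname{rd}(d_{ij}^2+\sigma\xi_{ij})$, with independent standard Gaussians $\xi_{ij}$ for the unordered pairs of distinct points in $Y$. Put $\bar Q=\mathbb EQ^{\tilde d}$. The premise of (19) fails for some pair with probability at most

$$\eta=N^2\exp\big(-(\gamma/6)^4/(2\sigma^2)\big).$$

Choose $\sigma^{-2}=O(\gamma^{-6}\log(N/\gamma))$ so that $\eta\le1/(2F'+2)$. Against any fixed strategy, $1_R$ then wins under $\bar Q$ by at least $1-\eta-\eta F'\ge1/2$. Hence $2\bar Q$ has zero loss on every pair with margin $\gamma$.

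The coefficients of $\bar Q$ in (20) are functions of the vector $\zeta$ of true squared distances within $t$. A Gaussian change of measure gives

$$\bar f_\tau(\zeta)=\mathbb E f_\tau(\operatorname{rd}(\zeta+\sigma\xi))=e^{-\|\zeta\|^2/(2\sigma^2)}\,\mathbb E\big[f_\tau(\operatorname{rd}(\sigma\xi))\,e^{\langle\zeta,\xi\rangle/\sigma}\big].$$

Expanding both exponentials yields a power series $\sum_\beta c_\beta\zeta^\beta$. Since $\mathbb Ee^{8|\xi_1|/\sigma}\le2e^{32/\sigma^2}$,

$$\sum_\beta|c_\beta|\,8^{|\beta|}\le F\big(2e^{64/\sigma^2}\big)^{36}=(N/\gamma)^{O(1/\gamma^6)}.\tag{21}$$

**The kernel.** For a pair $e=\{i,j\}$, put $\varphi_e=\frac18(\psi(i)-\psi(j))^{\otimes2}$, and let $\theta=8W^\top W$. Then $\zeta_e=\langle\theta,\varphi_e\rangle$, with $\|\theta\|\le8$ and $\|\varphi_e\|\le1/2$. Index the pairs of a tuple by their positions, and define

$$\Psi(t)=\bigoplus_\beta\bigotimes_e\varphi_e(t)^{\otimes\beta_e},\qquad\text{so that}\qquad\langle\Psi(t),\Psi(t')\rangle=\prod_e\frac1{1-\langle\varphi_e(t),\varphi_e(t')\rangle}.$$

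This kernel is bounded by an absolute constant and can be computed from the kernel of $\psi$. The function $\bar f_\tau$ is the inner product of $\Psi(t)$ with $\bigoplus_\beta c_\beta\theta^{\otimes|\beta|}$, whose norm is bounded by (21).

It follows that $2\bar Q_a(m,z,z')=\langle Q^\star,\phi\rangle$ for a fixed vector $Q^\star$ of norm $(N/\gamma)^{O(1/\gamma^6)}$, where

$$\phi=\bigoplus_\tau\sum_t z\Big(\prod_{s\in I}x_{t_s}\Big)\,z'\Big(\prod_{s\in I'}y_{t_s}\Big)\,\Psi(t),\qquad\|\phi\|\le\Phi=O(N^8).$$

Start from $Q=0$ and predict as in Algorithm 1. After a mistake, add to $Q$ the signed vector $\phi$ from (18). After $M_0$ mistakes, $\langle Q,Q^\star\rangle\ge M_0$ and $\|Q\|^2\le M_0(\Phi^2+1)$. Hence $M_0\le\|Q^\star\|^2(\Phi^2+1)$.

On a new dataset, the coefficients of the games are computed with $(M_0+1)N^{O(1)}$ kernel evaluations. The games have size $N^{O(1)}$ and are solved as in Section A.3. ∎

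### A.5 Proof of Proposition 1

We reduce from graph 3-coloring. The items are the vertices of the graph and three anchors $o_1,o_2,o_3$.

- For each vertex $v$, create a dataset containing $v$ three times and each anchor four times. Its summary is $\{o_1,o_2,o_3\}$.
- For each edge $uv$, create the dataset $\{u,v\}$ with summary $\{u,v\}$.

Given a proper coloring, place $o_t$ at $10t$, and place the vertices of color $t$ at distinct points of $(10t,10t+0.01]$. Every cluster is a singleton or consists of a vertex and its anchor. In the latter case the anchor is the medoid and the diameter is less than $1/7=\lambda/m(G)$. Different clusters are more than $9$ apart. Thus every pair is certified with $\lambda=1$.

Conversely, suppose that all summaries are optimal for some metric and some $\lambda>0$. Opening $v$ does not improve its dataset, so $v$ is within $\lambda/3$ of an anchor. Closing an endpoint does not improve an edge dataset, so $d_{uv}\ge\lambda$. By the triangle inequality, coloring each vertex by a nearest anchor is proper. ∎

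### A.6 Proof of Theorem 4

A *box* in $[q]^k$ is a product of $k$ subsets of $[q]$. We encode membership in a union of boxes as the choice of one medoid.

**Lemma 4** *Let $2\le\alpha<3$ and $k\ge1$ satisfy $\alpha^k(\alpha-2)<1$, and let $s,q\ge1$. There are a vocabulary of $skq+s+2$ items, two distinguished items $a,a'$, and explicit datasets $m(\xi)$ and sets $E(\xi)$ for $\xi\in[q]^k$, with the following properties. The size of $m(\xi)$ depends only on $s$ and $k$. For every union $\mathcal U$ of $s$ boxes, there are a tree metric and an opening cost under which every $m(\xi)$ is $\alpha$-resilient, with summary*

$$E(\xi)\cup\{a\}\ \text{ if }\xi\in\mathcal U,\qquad E(\xi)\cup\{a'\}\ \text{ otherwise}.$$

*Proof.* **Datasets.** The items are $a,a',j_1,\dots,j_s$ and the triples $(\ell,t,\sigma)\in[s]\times[k]\times[q]$. Put $\lambda=12s+3$ and $\mu=3^{k+1}\lambda$, and let

$$E(\xi)=\{(\ell,t,\xi_t):\ell\in[s],\ t\in[k]\}.$$

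In $m(\xi)$, the item $a$ and all members of $E(\xi)$ have multiplicity $\mu$. The item $a'$ has multiplicity $\mu+1$, and each $j_\ell$ has multiplicity $2$. All other items are absent. These datasets do not depend on $\mathcal U$.

**Metric.** Choose $\kappa\in(\alpha,3]$ with $\kappa^k(\alpha-2)<1$, and put $\delta_t=\kappa^{-t}$. Then $2+\delta_k>\alpha$. Choose $0<\eta\le1/(\mu+1)$ with $\alpha(1+\eta)<2+\delta_k$.

Write the $\ell$-th box as $\prod_tA_{\ell,t}$. The tree has root $a$. Attach $a'$ to $a$ by an edge of length $\eta$, and each $j_\ell$ to $a$ by an edge of length $1$. If $\sigma\notin A_{\ell,t}$, attach $(\ell,t,\sigma)$ to $j_\ell$ by an edge of length $\delta_t$. Otherwise attach it to $a$ by an edge of length $3$. Thus $j_\ell$ has no child in the dataset exactly when $\xi$ lies in box $\ell$.

**Open items.** Consider an optimal solution of any perturbation. Every member of $E(\xi)$ is open, since otherwise it would pay at least $\mu\delta_k/\alpha>\lambda$. Likewise some $o\in\{a,a'\}$ is open, since otherwise $a$ would pay at least $\mu/\alpha>\lambda$.

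With only $E(\xi)\cup\{o\}$ open, the total assignment cost is at most

$$(\mu+1)\eta+2s(1+\eta)\le4s+1<\lambda/\alpha.$$

Any further opening costs more than this, so the open set is exactly $E(\xi)\cup\{o\}$.

**Partition.** For each closed point, we check that all other open items are more than $\alpha$ times as far from it, in the tree, as the nearest one. Its assignment is then unaffected by the perturbation.

- The closed member of $\{a,a'\}$ is at distance $\eta<1/\alpha$ from $o$, and at distance at least $1$ from the other open items.
- If $j_\ell$ has children in the dataset, they lie at distinct distances $\delta_t$. Let $\delta$ be the least of these. Every other open item is at distance at least $\kappa\delta>\alpha\delta$.
- If $j_\ell$ has no child in the dataset, it is within $1+\eta$ of $o$. Every other open item is at distance at least $2+\delta_k>\alpha(1+\eta)$.

The resulting partition depends neither on $o$ nor on the perturbation, so the dataset is $\alpha$-resilient.

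**Summary.** Each member of $E(\xi)$ is the medoid of its cluster, because $\mu>2$. Let $u$ be the number of boxes containing $\xi$. The remaining cluster consists of $a$, $a'$ and $u$ of the points $j_\ell$. Its assignment cost is $(\mu+1)\eta+2u$ with center $a$, and $\mu\eta+2u(1+\eta)$ with center $a'$. Any other center costs at least $\mu$, which exceeds both. The first cost minus the second is $(1-2u)\eta$, so the medoid is $a$ exactly when $u\ge1$. ∎

**The reduction.** We follow the scheme of [21]. Take $e$, $k$ and $P$ from Assumption 1, and suppose that $2\le\alpha<3$ and $\alpha^k(\alpha-2)<1$. The set of $\xi$ with $P(w_{\xi_1},\dots,w_{\xi_k})=1$ is a union of $s=|P^{-1}(1)|\le2^k$ boxes, one for each accepted pattern.

Without knowing $w$, we convert a labeled tuple into the dataset $m(\xi)$, with summary $E(\xi)\cup\{a\}$ for label $1$ and $E(\xi)\cup\{a'\}$ for label $0$. Here $n=\Theta(q)$ and $N$ is constant.

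Suppose a polynomial-time learner uses at most $q^e-q$ pairs for all large $q$. Train it on the first $q^e-q$ converted examples, enforcing its time bound. Accept if its hypothesis is correct on at least three quarters of the last $q$ examples.

For pseudorandom labels, Lemma 4 shows that, given $w$, the examples are independent $\alpha$-resilient pairs for one tree metric. We therefore accept with probability at least $9/10-o(1)$. For uniform labels, the test labels are independent of the predictions, so we accept with probability $o(1)$. This contradicts Assumption 1. The learner must use more than $q^e-q$ pairs for infinitely many $q$.

For part 1, take $\alpha=2$, for which every $k$ is allowed. A learner with running time $O((nN)^C)$, where $C\ge1$, is ruled out by choosing $e=C+1$. A $2$-resilient pair is also $\alpha$-resilient for every $1\le\alpha\le2$, which covers the smaller values.

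For part 2, suppose that the locality can be chosen with $k\le C'e$. When $\alpha$ is close enough to $2$, we have $\alpha<3$ and $e:=L(\alpha)/C'>1$. Then $k\le L(\alpha)$, and the minimality of $L(\alpha)$ in (3) gives $\alpha^k(\alpha-2)<1$. The learner therefore needs more than $q^e-q\ge n^{e/2}$ pairs for infinitely many $n$. This proves the claim with $c_0=1/(2C')$. ∎
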